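# Restricting Short Cycles in Traffic Assignment with Recourse: Unconditional Lower Bounds for Routing and Marginal Cost Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

When link states are random and are redrawn at every visit, optimal routing policies may cycle. Since excluding all cycles is NP-hard, Rambha et al. (2018) exclude only those with at most $m+1$ arcs, using a network transformation whose size is exponential in $m$. This paper asks whether that relaxation is easier and whether the cost of the transformation can be avoided. Let $\ell$ be the input length, with numbers in binary. When $m$ is part of the input, approximating the optimal expected travel time within a factor $2^{\ell^{1-\varepsilon}}$ is EXPTIME-hard, even in directed networks of out-degree three with independent two-state links. So is deciding whether a given link carries a positive marginal toll. In contrast, routing with all cycles excluded is in PSPACE. For fixed $m\ge7$ and unrestricted degrees, we consider whether the optimal expected time equals that for $m=2$. This can be decided in time $O(\ell^{\lceil m/2\rceil+1})$ plus a fixed polynomial, but no deterministic random access machine decides it in time $O(\ell^{\lceil m/2\rceil-2-\varepsilon})$. This lower bound needs no complexity assumption.

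**Keywords:** equilibrium with recourse; online shortest paths; cycle elimination; marginal cost pricing; unconditional lower bounds

## 1 Introduction

Assignment models with recourse let travelers observe the links leaving a node before choosing one of them (Unnikrishnan and Waller, 2009). Their basic subproblem is the online shortest path (OSP) problem, which is tractable if link states are redrawn at every visit (Waller and Ziliaskopoulos, 2002; Provan, 2003). Under this assumption, however, a traveler may circle a block in the hope of a better draw. Rambha et al. (2018) showed that finding the best acyclic policy is NP-hard, and proposed instead to bar travelers from the $m$ nodes visited just before the current one. They solved the resulting system optimal problem with recourse ($m$-SOR) on a transformed network that records these nodes. On the Sioux Falls network, the optimum hardly changed after $m=1$.

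Two questions arise. Is excluding short cycles easier than excluding all of them? And can one tell whether a larger $m$ would change the answer without paying for the larger transformed network?

The main contribution of this paper is a negative answer to both in the worst case. When $m$ is part of the input and the data are in binary, the routing problem is EXPTIME-hard even to approximate, and so are the marginal tolls (Propositions 3 and 4). Hence no polynomial time algorithm exists, whether or not P equals NP. Unless PSPACE equals EXPTIME, the relaxation is strictly harder than the acyclic problem. For fixed $m$, we determine the exponent of the deterministic time needed to decide whether levels $2$ and $m$ have exactly the same optimum, up to an additive constant (Propositions 5 and 8). It is $m/2+O(1)$, which is also the exponent of the worst-case size of the transformed network.

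To see why such a test is needed, suppose that the origin lies on a ring of ten arcs of unit travel time. Its only other arc leads to the destination and takes 1 or 101 units with equal probability. For $m\le8$, the traveler circles until this arc is fast and spends 11 units on average. For $m\ge9$, the average is 51. Thus agreement among the first few levels says nothing about later ones.

Our problem should be distinguished from two related ones. In the first, link states persist and the traveler must remember them. This is the Canadian traveler problem, which is PSPACE-complete (Fried et al., 2013). In the second, short cycles are excluded but nothing is random. Examples are cycle elimination in column generation (Irnich and Villeneuve, 2006), snake motion planning (De Biasi and Ophelders, 2016; Gupta et al., 2020), and locally rainbow walks (Fluschnik et al., 2024). There, most histories can be discarded, which gives running times of the form $f(m)\ell^{O(1)}$. Our results rule out such running times for exact adaptive routing. We know of no earlier lower bound for the $m$-restricted OSP problem.

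The proofs draw on several existing ideas. Games on Boolean registers go back to Stockmeyer and Chandra (1979). Unconditional polynomial lower bounds were derived from time hierarchies for pebble games by Adachi et al. (1984) and Berkholz (2013), and recently for Weisfeiler–Leman equivalence by OpenAI (2026). The approximation gap comes from the interactive proofs of Fortnow and Lund (1993). To obtain the coefficient $1/2$, we adapt the simulation of random access machines by cyclic circuits (Heath et al., 2023; Heath, 2023). The new ingredient is a network in which the ban on revisits alone makes a traveler maintain a register.

Section 2 sets up the model. Section 3 constructs this network and proves the results on approximation and tolls. Section 4 gives upper and lower bounds for fixed $m$. Section 5 works through a small instance, and Section 6 lists open questions.

## 2 Preliminaries

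Let $G=(N,A)$ be a directed network without loops or parallel arcs, with origin $u$ and destination $v$. Each arc has finitely many states, each with a positive rational probability and a positive integer travel time. States are independent across arcs and visits. On reaching a node, the traveler sees the states of its outgoing arcs. We write $\ell$ for the length of the binary encoding of an instance.

A walk is *$m$-legal* if any two visits to the same node are at least $m+2$ steps apart. An *$m$-policy* chooses arcs using everything observed so far, produces only $m$-legal walks, and reaches $v$ with probability one. Let $C_m$ be the least expected travel time of an $m$-policy. Then $C_0\le C_1\le C_2\le\cdots$.

The nodes of the *transformed network* $G_m$ record the current node and up to $m$ earlier ones. Its arcs correspond to simple paths of $G$ with at most $m+1$ arcs. After deleting the nodes of $G_m$ from which $v$ is unreachable, we have a stochastic shortest path problem with positive costs. Its optimal labels satisfy Bellman's equation and solve a linear program. Some optimal policy depends only on the node of $G_m$ and the states seen there (Bertsekas and Tsitsiklis, 1991).

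In the $m$-SOR problem, each link-state has a delay function $t(x)$ of its flow $x$. Demand is divided among policies on $G_m$ so as to minimize the total expected travel time (TETT), which is the sum of $xt(x)$ over link-states. We use only increasing affine delays, so the optimal flows and the *marginal tolls* $xt'(x)$ are unique. At the optimum, every used policy has least expected cost with respect to $t(x)+xt'(x)$ (Rambha et al., 2018).

Running times refer to deterministic random access machines (RAMs) with the usual instructions and with words of length logarithmic in the time bound and input length. These agree with logarithmic-cost RAMs up to polylogarithmic factors. We use two published results.

- **Time hierarchy** (Cook and Reckhow, 1973). Some language is decidable in time $2^nn^{O(1)}$ on inputs of length $n$, but not in time $O(2^{(1-\delta)n})$ for any $\delta>0$.
- **Interactive proofs** (Fortnow and Lund, 1993). Every language in EXPTIME has a public-coin interactive proof whose verifier uses polynomial space and time $2^{n^{O(1)}}$. Some prover makes it accept a member with probability at least $2/3$, and no prover makes it accept a nonmember with probability above $1/3$. Coins and messages that the verifier rereads count toward its space.

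Both reductions start from a *register game*. It has a register $w\in\{0,1\}^b$, initially zero, and a loopless directed graph on a set $Q$ of at least three control states. Each state $q$ has a *flip* $f_q\in\{0,1\}^b$ and a *guard*, which prescribes the values of some bits, possibly none. On entering $q$, the register becomes $w\oplus f_q$, and the play *fails* if the result violates the guard. The start state $q_0$ has no predecessor, zero flip, and guard $w=0$.

Every state has one or two successors and at most two predecessors. The choice between two successors belongs either to the traveler or to nature. Larger degrees are handled by inserting states without flips or guards. A play is stopped by entering an *idle cycle* of two such states.

## 3 Restricted Cycling and Marginal Cost Pricing

### 3.1 Storing a Register in a Route

Take a register game with $b=kr$ bits, divided into $k$ blocks of $r$ bits. For each $q$, fix a set $\mathrm{Pre}(q)$ of two states other than $q$ that includes all its predecessors. Besides $v$, the network contains the following nodes for each $q$:

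- a *gate* $h_{q,0}$, *hubs* $h_{q,1},\dots,h_{q,k}$, and an *end node* $h_{q,k+1}$;
- a *value node* $z_{q,i,a}$ for each block $i$ and each assignment $a$ to its bits;
- a *test node* $g_{q,j,\beta}$ for each bit $j$ and each $\beta\in\{0,1\}$.

The origin is $h_{q_0,0}$, and the arcs are listed in Table 1. One may make the network strongly connected by adding $(v,u)$ and deleting nodes unreachable from $u$.

**Table 1: Arcs of the network. Here $1\le i\le k$ and bit $j$ lies in block $i$.**

| Type | Arcs |
|---|---|
| Forward | $h_{q,0}\to h_{q,1}$; $\;h_{q,i}\to z_{q,i,a}\to h_{q,i+1}$; $\;h_{q,k+1}\to h_{q',0}$ for each successor $q'$ of $q$ |
| Backward | $z_{q,i,a}\to h_{q,i}$; $\;h_{q,i}\to h_{q,i-1}$ |
| Probe | $z_{q,i,a}\to g_{q,j,\beta}$ with $\beta=1\oplus a_j\oplus f_{q,j}$ |
| Test | $g_{q,j,\beta}\to z_{p,i,a'}$ for $p\in\mathrm{Pre}(q)$ and $a'_j=\beta$ |
| Exit | $h_{q,0}\to v$; $\;g_{q,j,\beta}\to v$ |

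A *forward walk* starts at the origin and uses only forward arcs. It consists of *laps* of $L=2k+2$ steps, one for each control state entered. A lap *writes* the vector whose blocks are given by its value nodes. A visit to $z_{q,i,a}$ is *incompatible* if $a$ violates the guard of $q$. It is *false* if the previous lap wrote a vector $w$ and $a$ differs from block $i$ of $w\oplus f_q$. Forward walks with neither kind of visit correspond to plays that have not failed.

The next result shows that the ban on revisits detects false visits.

**Proposition 1.** *Let $m\in\{2k+3,2k+4\}$.*

*(a) Every forward walk is $m$-legal, and extending it by a backward arc is not $2$-legal.*

*(b) Suppose a forward walk ends with a visit to a value node that is not false. Then every extension by a probe arc, a test arc, backward arcs to a gate, and an exit is $m$-legal.*

*(c) If a forward walk ends with a false visit, then some probe arc leads to a test node at which one test arc is prohibited.*

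*Proof.* Each node has a fixed position within its lap, and consecutive laps have different control states. Repeated visits in a forward walk are therefore at least $2L\ge m+2$ steps apart. A backward arc would close a cycle of two or three arcs. This proves (a).

Suppose the walk is at $z_{q,i,a}$ at step $\tau$. A probe and a test arc lead to some $z_{p,i,a'}$ with $p\ne q$ at step $\tau+2$. This node can have been visited only at steps $\tau-L,\tau-2L,\dots$. Since $L+2\le m+1<2L+2$, the test arc is prohibited exactly when $p$ is the previous control state and $a'$ is the block written in its lap. By Table 1, that node is reachable through a probe and a test arc exactly when $a'_j\ne a_j\oplus f_{q,j}$ for some $j$, that is, when the visit is false. This proves (c) and the legality of the test arc in (b).

The backward arcs then reach $h_{p,i},\dots,h_{p,0}$ at steps $\tau+3$ and later. These nodes were last visited no later than step $\tau-L-1$, and $L+4\ge m+2$. ∎

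### 3.2 Approximation and Tolls

A delay can drive a traveler off an arc, but a traveler can always behave as if a delay had occurred. We therefore need games that tolerate *one-sided coins*. At each of nature's states, the successors are labeled 0 and 1 and a fair coin is tossed. If it shows 1, successor 1 must be taken. If it shows 0, the traveler may take either.

**Proposition 2.** *Fix a language in EXPTIME. From an input of length $n$, one can construct in polynomial time a number $T\le2^{n^{O(1)}}$ and a register game with an accepting and a rejecting idle cycle. Every play that does not fail enters one of these within $T$ moves. With one-sided coins:*

*(a) for a member, some strategy never fails, always follows the coin, and is accepted with probability at least $1-2e^{-2^n}$;*

*(b) for a nonmember, every strategy is accepted without failing with probability at most $2e^{-2^n}$.*

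*Proof.* Clock and pad the Fortnow–Lund verifier so that every run tosses exactly $R$ coins. Run it $J=2^{n+7}R$ times in sequence. Accept if at least $9J/15$ runs accept and the total number of coins reported as 1 is at most $JR/2+J/15$. This still takes polynomial space and exponential time.

The register holds the work tape, and the control state holds the machine state and head positions. To read a bit, the traveler chooses between two successors whose guards prescribe its two values. Writing is done by flips. The traveler also chooses the prover's bits, and nature's states supply the coins.

By Hoeffding's inequality, the number of coins that actually show 1 exceeds $JR/2+J/15$ with probability at most $e^{-2J/(225R)}\le e^{-2^n}$. The same bound holds for falling below $JR/2-J/15$. For a member, an honest prover wins fewer than $9J/15$ runs with probability at most $e^{-2J/225}\le e^{-2^n}$. This proves (a).

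For a nonmember, call a run *clean* if the traveler follows every coin in it. Given the past, a run is clean and accepting with probability at most $1/3$. By domination by a binomial variable, at most $6J/15$ runs are clean and accepting, except with probability $e^{-2^n}$. Suppose also that at least $JR/2-J/15$ coins show 1. To pass the count, the traveler can then override at most $2J/15$ coins. So at most $8J/15$ runs accept, and the play is not accepted. ∎

We now choose travel times that make these probes very unlikely but very expensive to fail.

**Proposition 3.** *For every $\varepsilon>0$, approximating $C_m$ within a factor $2^{\ell^{1-\varepsilon}}$ is EXPTIME-hard when $m$ is part of the input. This holds even if all out-degrees are at most three and every arc has at most two states.*

*Proof.* Build the network for the game in Proposition 2 with $r=1$, $k=b$, and $m=2k+3$. Each value node has one probe arc and each test node has two test arcs, so out-degrees are at most three. Let $P=2^{n^c}$ for a large constant $c$. We may assume that $n$ is large enough that $k+2\le P$ and $2e^{-2^n}\le1/P$. Assign the times in Table 2.

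**Table 2: Travel times for Proposition 3. Unlisted arcs take 1 unit.**

| Arc | Travel time |
|---|---|
| Hub to an incompatible value node | $P$ |
| Forward arc from a value node | $P^3$ with probability $1/P$, otherwise $1$ |
| End node of nature to successor 0 | $P$ with probability $1/2$, otherwise $1$ |
| Probe | $P$ |
| First test arc | $P^3$ with probability $1/P$, otherwise $1$ |
| Second test arc | $P^3$ with probability $1/P$, otherwise $P^2$ |
| Exit from a test node | $P^3$ |
| Exit from a gate outside the accepting cycle | $P$ |

For a member, the traveler follows the strategy in Proposition 2(a) along forward arcs and writes the true register contents. A delay on the arc to successor 0 is read as a coin showing 1. The traveler exits at the first gate of the accepting or rejecting cycle.

If the forward arc from a value node is delayed, the traveler instead takes the probe and then a cheapest arc at the test node. After a test arc, the traveler follows backward arcs to a gate and exits. This diversion is legal by Proposition 1(b), and its expected time is at most

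$$P+\left(1+\frac{P^2}{P}+\frac{P^3}{P^2}\right)+(k+1)+P\le5P.$$

It begins with probability $1/P$ at each of at most $kT$ visits to value nodes. Forward arcs contribute at most $LT$, and the exit at the end of the play contributes at most 2 in expectation. Hence $C_m\le U:=11kT$.

For a nonmember, consider any $m$-policy. A *violation* is a false visit or the traversal of an arc with time at least $P$. By Proposition 1(a), a trip without violations is a forward walk followed by an exit from an accepting gate. It describes an accepted play with one-sided coins, so it has probability at most $1/2$.

Suppose the first violation is a false visit. With probability $1/P$, the forward arc is then delayed, and the traveler either pays $P^3$ or moves to the test node. One test arc is prohibited there by Proposition 1(c). If it is the first, every remaining arc takes at least $P^2$. If it is the second, both remaining arcs take $P^3$ with probability $1/P$. In either case, the expected time following the false visit is at least $P$. Every other violation costs at least $P$ directly, so $C_m\ge P/2$.

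Finally, $\log U\le n^{c_0}$ and $\ell\le n^{c+c_0}$ for a constant $c_0$ independent of $c$. For sufficiently large $c$ and $n$, we obtain $P/(2U)>2^{\ell^{1-\varepsilon}}$. ∎

This gap is large enough to survive congestion.

**Proposition 4.** *Consider $m$-SOR with $m$ in the input, one unit of demand, increasing affine delays, and the restrictions in Proposition 3. It is EXPTIME-hard to approximate the optimal TETT within a factor $2^{\ell^{1-\varepsilon}}$. It is also EXPTIME-hard to decide whether a given arc has a positive marginal toll.*

*Proof.* Replace each time $t_0$ in Table 2 by the delay function $t_0+x$. A policy with expected free-flow time at most $U$ produces link-state flows summing to at most $U$. Thus the optimal TETT is at most $2U^2$ for a member and at least $P/2$ for a nonmember. The first claim follows as before.

For the second, put $U_1=U+1$ and $B=6U_1^2$. Add a new origin, joined to $u$ by an arc with delay $1+x$ and to $v$ by a *bypass* with delay $B(1+x)$. We may assume $P>6B$.

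For a member, the optimal TETT is at most $2U_1^2$, so every optimal link-state flow is at most $2U_1$. Off the bypass, marginal costs then satisfy $t_0+2x\le5U_1t_0$. Some policy avoiding the bypass therefore has expected marginal cost at most $5U_1^2<B$. The bypass is unused and its toll is zero.

For a nonmember, the marginal cost of the bypass is at most $3B$, whereas every other policy costs at least $P/2>3B$. All demand takes the bypass, and its toll is $B$. ∎

## 4 Solution Methods and Their Limits

We will use one identity twice. Let $\Phi$ be a bounded nonnegative function of the walk so far that vanishes on reaching $v$. The *score* of an arc is its observed time plus $\Phi$ of the extended walk. Suppose that

$$\Phi\le\mathbb E\,[\text{least score of a 2-legal arc}]. \tag{1}$$

The *excess* of a move is its score minus this least score, and a move with zero excess is *tight*. Summing over the steps of any 2-policy gives

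$$\mathbb E[\text{travel time}]\ge\Phi(u)+\mathbb E[\text{total excess}], \tag{2}$$

with equality if (1) is an equality on all walks reached. In that case, a rule making only tight moves has expected time at most $\Phi(u)$, so it reaches $v$ with probability one.

### 4.1 Upper Bounds

The transformed network yields an exponential time algorithm, and a faster one for comparing two levels.

**Proposition 5.** *(a) $C_m$ can be computed in time polynomial in $\ell$ and the size of $G_m$, and hence in exponential time.*

*(b) If all revisits are forbidden, the optimal expected time can be computed in polynomial space.*

*(c) For fixed $m\ge2$, whether $C_m=C_2$ can be decided in time $O(\ell^{\lceil m/2\rceil+1})+\ell^{O(1)}$, where the last exponent is independent of $m$.*

*Proof.* (a) Reveal the outgoing arcs one at a time. Let the traveler retain one candidate arc and its state, with the option of exchanging it at each revelation. Keeping the candidate with the smaller sum of time and label finds the best arc, so the optimal labels are unchanged. The resulting Markov decision process has size polynomial in $\ell$ and the size of $G_m$, and linear programming solves it.

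(b) Evaluate Bellman's equation by depth-first recursion over simple paths. The depth is at most $|N|$, so the finite labels are rationals of polynomial length.

(c) Compute the optimal labels on $G_2$ by (a) and use them as $\Phi$, discarding arcs after which $v$ is unreachable. By (2), $C_m=C_2$ exactly when the traveler can always make a tight, $m$-legal move until reaching $v$.

At a node of $G_m$, call a 2-legal arc *bad* if it is not $m$-legal or leads to a node already marked as lost. Call it *good* otherwise. Mark the node as lost if some realization makes all tight arcs bad. By independence, this happens exactly when

$$\min_{\text{bad arcs}}(\text{lowest possible score})<\min_{\text{good arcs}}(\text{highest possible score}),$$

where an empty minimum is infinite. Propagate marks backward until none can be added. Then $C_m=C_2$ exactly when the origin is unmarked.

The scores depend only on the node of $G_2$, so they can be sorted and replaced by ranks in advance. Each arc becomes bad at most once, and the right side is maintained by advancing a pointer in a sorted list. The work is thus linear in the size of $G_m$. A path with at most $m+1$ arcs is determined by its odd-numbered arcs and its last arc, so this size is $O(|A|^{\lceil m/2\rceil+1})$. ∎

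### 4.2 A Nearly Matching Lower Bound

We return to the network of Section 3.1, now with large blocks and small travel times. A *lottery* is a family of $d$ arcs leaving one node, in which arc $j$ is *fast* with probability $1/(d+j)$ and *slow* otherwise. The probability that none is fast is

$$\prod_{j=1}^d\frac{d+j-1}{d+j}=\frac12.$$

Each arc is the only fast one with positive probability. Put $D=k+10$ and assign the times in Table 3.

**Table 3: Travel times for Proposition 6. Pairs give the fast and slow times in a lottery, $i$ is the block, and unlisted arcs take 1 unit.**

| Arcs | Travel time |
|---|---|
| Exit from a gate | $(1,\;2D+1)$ |
| Hub to an incompatible value node | $2$ |
| Probes from a value node | $(D-9-i,\;D-4-i)$ |
| Test arcs from a test node | $(1,\;4)$ |
| Exit from a test node | $D+5+i$ |
| End node of nature, first successor | $(D-3,\;D)$ |
| End node of nature, second successor | $D-1$ |
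| Arcs from other end nodes | $D-2$ |

**Proposition 6.** *With these times, $C_2=D$. For $m\in\{2k+3,2k+4\}$, we have $C_m=D$ if and only if nature cannot force the register game to fail.*

*Proof.* Call a hub or value node *closed* if taking its backward arc would not be 2-legal, and *open* otherwise. A value node is closed exactly when it was entered from its hub. Define $\Phi$ by Table 4.

**Table 4: The function $\Phi$ and the scores that verify (1). Pairs refer to lotteries.**

| Current position | $\Phi$ | Scores |
|---|---|---|
| Gate not entered from its hub | $D$ | exit $(1,2D+1)$; forward $2D-1$ |
| Closed hub | $2D-2$ | compatible $2D-2$; incompatible $2D-1$ |
| Closed value node | $2D-3$ | probes $(2D-5,2D)$; forward $2D-1$ |
| End node of nature | $2D-2$ | first $(2D-3,2D)$; second $2D-1$ |
| Other end node | $2D-2$ | $2D-2$ |
| Test node | $D+4+i$ | tests $(D+3+i,D+6+i)$; exit $D+5+i$ |
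| Open value node | $D+2+i$ | all at least $D+2+i$ |
| Open hub | $D+1+i$ | all at least $D+1+i$ |
| Gate entered from its hub | $D+1$ | exit $(1,2D+1)$; forward prohibited |

Every lottery has a fast arc with probability $1/2$, so (1) holds in each row. Prohibiting further arcs can only increase its right side. Hence $C_m\ge C_2\ge D$.

Along a forward walk and at the test nodes adjacent to it, the tight moves are exactly the following. The traveler takes a fast arc of the local lottery if there is one. Otherwise the traveler exits from a test node, and moves forward from any other node, choosing only compatible values. After a test arc, taking backward arcs to the gate and exiting is tight as well. All these moves are 2-legal, and (1) holds with equality along them. Thus $C_2=D$.

Suppose the traveler has a strategy in the game that never fails. Follow it using tight moves, write the true register contents, and treat the lotteries at end nodes as nature's choices. No visit is false, so Proposition 1 shows that this is an $m$-policy. Hence $C_m=D$.

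Conversely, suppose $C_m=D$. By (2), an optimal $m$-policy makes only tight moves. Its forward walks therefore contain no incompatible visit. Nor do they contain a false visit. After such a visit, with positive probability, the probe in Proposition 1(c) would be the only fast probe and the prohibited test arc would then be the only fast test arc. This would force a positive excess.

If nature could force failure, it could do so within a bounded number of moves. With positive probability, all exits and probes would be slow for that many laps, while the lotteries at end nodes followed nature's strategy. The traveler would then make an incompatible or false visit on a forward walk, which is a contradiction. ∎

It remains to show that register games with $b$ bits require nearly $2^b$ time. The method is that of Heath et al. (2023) and Heath (2023): make each memory cell single-use and route requests by an online radix sort. We give a full proof because the construction must be identical at every vertex of a hypercube. The routing step is the classical packing argument for butterfly networks (Leighton, 1992).

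**Proposition 7.** *Fix a language decidable by a RAM in time $2^nn^{O(1)}$. From an input of length $n$, one can construct in polynomial time a register game with $b=n+O(\log n)$ bits in which nature can force failure if and only if the input is a member.*

*Proof.* **Step 1: Single-use memory.** We express the computation as a sequence of strings $s_0,\dots,s_{T-1}$ of polynomial length, where $T=2^{b-1}$. The first is computable from the input, and the last shows the answer. Circuits of polynomial size compute an address $a_t$ from $s_t$, and compute $s_{t+1}$ from $s_t$ and a reply. Either $a_t\le t$ and the reply is $s_{a_t}$, or $a_t=T+t$ and the reply is zero. *All addresses are distinct.*

To achieve this, keep the RAM's memory in a binary trie of depth $O(n)$, with absent nodes representing zeros. The string $s_t$ contains $t$, the input, the machine registers, a pointer to the root, and a buffer for one path of the trie. It also contains at most one newly written trie node, whose pointer is $t$.

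A memory access looks up the nodes on one path and then writes fresh copies of them, from the leaf upward. The old copies become unreachable, so no string is looked up twice. Steps needing no lookup use the address $T+t$, and the machine idles after halting. Each instruction takes $O(n)$ steps, so $b=n+O(\log n)$ suffices.

**Step 2: Local rules.** Regard each $w\in\{0,1\}^b$ as both an integer and a *cell*. All cells have the same polynomially many write-once slots and the same polynomially many rules. A rule waits until certain slots are filled and evaluates a circuit of polynomial size on their contents and $w$. Depending on the result, it writes to a specified slot of the same cell or of the cell differing in a specified bit.

A *channel* moves a packet from a source cell to a target cell by correcting the bits in order, starting with the least significant. The packet carries both endpoints and occupies slot $j$ of the channel after $j$ bits have been processed. A reply can retrace the route in a second family of slots. Two packets with sources $w,w'$ and targets $y,y'$ never share a slot if

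$$0<|y-y'|\le|w-w'|. \tag{3}$$

Indeed, sharing slot $j$ would imply that $|w-w'|<2^j$ and that $2^j$ divides $y-y'$.

Let $\rho_j(t)$ be the number of $t'<t$ for which $a_{t'}$ and $a_t$ have the same leading $j$ bits. Since addresses are distinct, $\rho_j(t)<2^{b-j}$. Let $c_j(t)$ be the cell consisting of these $j$ bits followed by $\rho_j(t)$. Each map $c_j$ is injective, $c_0(t)=t$, and $c_b(t)=a_t$.

The string $s_t$ is stored in cell $t$. Its request travels through $c_0(t),\dots,c_b(t)$, carrying $a_t$ and the list of these cells as it reaches them. From $c_{j-1}(t)$ to $c_j(t)$, it uses a channel indexed by $j$ and by the $j$th leading bit $\beta$ of $a_t$. Consider two requests in this channel. If their leading $j-1$ address bits differ, they cannot collide, because these bits remain fixed along their routes. Otherwise

$$0<|\rho_j(t)-\rho_j(t')|\le|\rho_{j-1}(t)-\rho_{j-1}(t')|,$$

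and (3) applies.

To compute $c_j(t)$, cell $c_{j-1}(t)$ needs the number $\nu$ of earlier requests with the same leading $j-1$ bits and with $j$th bit 1. Then $\rho_j(t)=\nu$ if $\beta=1$, and $\rho_j(t)=\rho_{j-1}(t)-\nu$ otherwise. The cell reads $\rho_{j-1}(t)$ from its own index, and takes $\nu=0$ if this is zero. Otherwise it receives $\nu$ from the preceding cell. For this purpose, a cell $w$ holding such a request and its count sends $\nu+\beta$ to $w+1$, unless its trailing $b-j+1$ bits are all ones. These packets use a separate channel for each $j$ and satisfy (3).

When the request reaches cell $a_t$, the reply is returned along the same route. Cell $t$ then computes $s_{t+1}$ and, if $t+1<T$, sends it to cell $t+1$ on one further channel. This channel also satisfies (3). An initial rule places $s_0$ in cell 0.

Every slot thus has at most one intended value, and a rule applied to intended values writes only intended values. Moreover, request $t$ waits only for counts left by earlier requests and, if $a_t\le t$, for the string $s_{a_t}$. By induction on $t$, every $s_t$ is eventually written correctly.

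**Step 3: The game.** For each bit of a slot or wire of a rule, and each of its two values, introduce a predicate $Y(w)$ stating that it has this value in cell $w$. Circuit gates and writes are described by polynomially many clauses of the forms

$$Y(w)\leftarrow Y'(w\oplus f)\wedge Y''(w\oplus f)\qquad\text{and}\qquad Y(w)\leftarrow[w_j=\beta],$$

where $f$ is zero or a unit vector. A gate waits for both inputs, and constants are computed from a bit of $w$. The premises of a write are an output wire and an enabling wire. We connect the enabling wire to all inputs of the rule, so that it has a value only when all required slots are filled. The derivable facts about slots are then exactly those produced in Step 2. Hence the input is a member if and only if a designated fact $Y^*(T-1)$ is derivable.

The game first flips the register to $T-1$ and enters a state $Y^*$. In state $Y$, nature chooses a clause with head $Y$. For a clause of the first form, the register is flipped by $f$ and the traveler chooses a premise as the next state. For the second form, the play enters a state with guard $w_j\ne\beta$ and then idles. It also idles if $Y$ has no clause.

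A derivation of $Y(w)$ gives nature a strategy that forces failure from state $Y$ with register $w$. Conversely, induction on the number of moves turns any such strategy into a derivation. ∎

Combining the last two results gives the lower bound.

**Proposition 8.** *For every fixed $m\ge7$ and $\varepsilon>0$, no deterministic RAM decides whether $C_m=C_2$, or computes $C_m$ exactly, in time $O(\ell^{\lceil m/2\rceil-2-\varepsilon})$. This holds even if every arc has at most two states and all travel times belong to $\{1,\dots,m+18\}$.*

*Proof.* Put $k=\lceil m/2\rceil-2\ge2$, so that $m\in\{2k+3,2k+4\}$. Apply Proposition 7 to the language given by the time hierarchy theorem. Let $r=\lceil b/k\rceil$ and pad the register to $kr$ bits.

The network has $O(|Q|kr2^r)$ arcs. Its encoding has length $\ell=2^{n/k}n^{O(1)}$ and can be written in time $2^{n/k}n^{O(1)}$. The times in Table 3 lie between 1 and $2D+1\le m+18$. By Proposition 6, the input is a member if and only if $C_m\ne C_2=D$.

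An algorithm with running time $O(\ell^{k-\varepsilon})$ would therefore decide the language in time $(2^{n/k}+2^{(1-\varepsilon/k)n})\,n^{O(1)}$. This contradicts the choice of the language. ∎

## 5 Demonstration

Consider a game with one bit in which $q_0$ is followed by $q_1$ and then by an idle cycle. State $q_1$ has no flip and has guard $w=1$, so the play must fail. Use Table 3 with $k=r=1$ and $D=11$, and list $q_0$ first in $\mathrm{Pre}(q_1)$.

A traveler making tight moves writes 0 in the first lap, reaches the hub of $q_1$ with probability $1/8$, and falsely writes 1. The probe is then fast with probability $1/2$. At the test node, the arc back to $z_{q_0,1,0}$ is the only fast one with probability $\frac13\cdot\frac34=\frac14$. It closes a cycle of six arcs, which is permitted for $m\le4$. For $m=5$ or $6$, the traveler must exit instead, with excess 2.

An earlier deviation would have excess at least 1, whereas the conditional expected loss before the test node is observed never exceeds $1/2$. Hence

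$$C_2=C_3=C_4=11,\qquad C_5=C_6=11+\tfrac18\cdot\tfrac12\cdot\tfrac14\cdot2=11+\tfrac1{32}.$$

If $q_1$ flips the bit, the play does not fail and all five values equal 11.

## 6 Summary

A ban on all revisits limits the length of a trip. A ban on recent revisits does not, and the recent route can then serve as a rewritable memory. We used this to show that routing and marginal cost pricing with restricted cycling are EXPTIME-hard to approximate when $m$ is part of the input. For fixed $m$, we showed that exactly comparing levels $2$ and $m$ takes deterministic time $\ell^{m/2+O(1)}$, so the worst-case cost of the network transformation is essentially unavoidable.

These are worst-case results for constructed directed networks, and several questions remain. (1) The approximation gap uses exponentially large delays and exponentially small probabilities. Approximation with moderate data is not addressed here. (2) The bound for fixed $m$ concerns exact answers and needs growing degrees, since $G_m$ has linear size when both $m$ and the degrees are bounded. (3) The exponents in Propositions 5(c) and 8 differ by three, and for computing $C_m$ itself we have only the upper bound $\ell^{O(m)}$. (4) It would be useful to know whether the hardness persists in planar networks of two-way streets.
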